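# Opinion Dynamics in Networks: Almost Sure Convergence for Monotone Rules, Polynomial Time for Regular Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the migration dynamics of Mai, Panageas and Vazirani [12], a population is divided among the $n$ vertices of a graph, and mass moves along edges from smaller types to larger ones. They showed that a uniformly random population converges with probability one to an independent set. Their proof needs continuously differentiable influence functions with absolute value below $1/2$ and positive derivative at zero, and it gives no bound on the time.

We prove almost sure convergence to an independent set for every continuous, monotone rule with values in $[-1,1]$ that strictly favors the larger type. We then bound the time under a regularity condition. This condition covers the rules handled by the proof in [12], all positive linear rules, and the discrete-time global model of Kempe et al. [10] with a bias toward one's own type. From a uniformly random start, the expected time until the population stays within $\ell_1$ distance $\epsilon$ of its limit is $O(n\alpha\epsilon^{-2}\log(n/\epsilon))$. Here $\alpha$ is the independence number of the graph, and the constant depends only on the regularity parameters. For the linear rule and small fixed $\epsilon$, this is tight up to logarithmic factors on regular graphs of bounded positive degree and on disjoint unions of equal cliques of size at least two.

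## 1 Introduction

Political parties, languages and competing products all tend to attract members from smaller rivals that resemble them. A model of such a process should predict which groups remain in the end. It should also say how long this takes, since a population that lingers near an unstable state may never be seen in the predicted one.

Kempe, Kleinberg, Oren and Slivkins [10] represent the groups, or *types*, as the vertices of a graph $G$ whose edges join types that can influence each other. In their global model, mass flows along each edge toward the larger endpoint. They proved that every trajectory converges, and that the stable equilibria are exactly those supported on independent sets. As recounted in [12], they asked whether a uniformly random population reaches such an equilibrium with probability one.

Mai, Panageas and Vazirani [12] answered this question for a related dynamics, in which the mass moving from $v$ to $u$ in one step is
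$$x_ux_v\,\phi_{uv}(x_u-x_v)$$
for an odd, increasing, continuously differentiable function $\phi_{uv}$. Their main theorem [12, Theorem 3.7] assumes $|\phi_{uv}|<1/2$. Its proof also uses $\phi'_{uv}(0)>0$, in their Lemma 3.6, to find an unstable eigenvalue, so it does not reach cubic rules. They left open the rate of convergence, its dependence on $G$, and the original dynamics of Kempe et al. These are the subject of this paper. We work in discrete time on a fixed graph, without the births and deaths of types that are also studied in [12].

### 1.1 Our results and techniques

We allow flows of the form $x_ux_vF_{uv}(x_u,x_v)$, which include both dynamics above.

Our first result (Theorem 3.4) is almost sure convergence to an independent set for every *monotone* rule. This means that $F_{uv}$ is continuous, antisymmetric, nondecreasing in its first argument, positive when $x_u>x_v$, and at most $1$ in absolute value. No differentiability is needed. Monotonicity cannot be dropped, even for smooth rules on a triangle (Remark 3.5).

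Our main result (Theorem 4.1) is quantitative. Let $\tau_\epsilon$ be the time after which the trajectory stays within $\ell_1$ distance $\epsilon$ of its limit. For an $(a,\kappa)$-*regular* rule (Definition 2.2), a uniformly random start and $T\ge2$,
$$\Pr[\tau_\epsilon>T]\le T^{3n}\exp\left(-\frac{a\epsilon^2T}{192\,\kappa\alpha}\right).$$
Roughly, $a$ is the weakest influence on any edge and $\kappa$ measures how far the rule is from linear. For fixed $a,\kappa,\epsilon$, the expected time is $O(n^2\log n)$ on every graph, and $O(n\log n)$ when $\alpha$ is bounded. The theorem applies to the discrete-time global model of Kempe et al., so it answers their question for that model with a polynomial time bound.

We prove two lower bounds for the linear rule. Theorem 4.6 shows that the order $n\alpha$ is correct in the worst case, up to logarithmic factors. Theorem 4.7 shows that the exponent $a\epsilon^2T/\alpha$ is correct in the worst case, up to a constant, for $2\le\alpha\le n/2$ and $\epsilon\le1/8$. Without regularity the expected time can be infinite (Remark 4.8).

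Our proofs use a volume argument in place of the center-stable manifold theorem. On the simplex, the Jacobian of the update rule acts as the Laplacian of a directed graph with nonnegative weights. The matrix-tree theorem then shows that the dynamics never decreases volume in logarithmic coordinates. Trajectories that end in a tie between active neighbors must pass through sets of vanishing volume, which gives the first result.

For regular rules, volume grows at a rate given by the amount of contact between neighboring types. An unfinished trajectory must accumulate contact linearly in $T$, yet it stays in a region of volume $T^{O(n)}$. Comparing the two gives the tail bound.

### 1.2 Related work

The closest works are [10] and [12]. From [10] we take the monotone partial sums used in Lemma 3.1. From [12] we take the potential $\sum_u x_u^2$ and the observation that tied types approach their common limit from below. We know of no earlier polynomial bound on the convergence time of either dynamics on general graphs.

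Center-stable manifold arguments show that many algorithms avoid unstable fixed points almost surely [11, 15]. They need an unstable direction in the linearization, and they do not by themselves give fast convergence: randomly initialized gradient descent can take exponential time to pass its saddle points [5].

Volume in logarithmic coordinates is a classical tool for replicator dynamics, going back to Eshel and Akin [6]; see also Akin and Losert [1]. Cheung and Piliouras [4] proved that multiplicative weights with small steps expands this volume in zero-sum games. Flokas et al. [7] used volume preservation to rule out stable mixed equilibria. The idea of tracking this volume comes from that line of work.

If the $F_{uv}$ are replaced by constants, our update rule becomes a Volterra quadratic stochastic operator. Ganikhodzhaev [8] showed that these are homeomorphisms of the simplex, and Mukhamedov and Saburov [14] study nonlinear generalizations. Step 2 of Lemma 3.2 is the standard determinant estimate for constant coefficients.

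Among related random models, Hilário et al. [9] study resources moving toward richer neighbors on lattices. Berenbrink et al. [2] bound the time for a finite, unbiased voter model to reach an independent set of an opinion graph. Their potential is the finite-population analogue of our quantity $\mathcal E$, but in their process it is driven down by sampling noise. Here the only randomness is in the starting point.

**Organization:** Section 2 defines the rules and collects the tools we use. Section 3 proves the volume inequality and almost sure convergence. Section 4 contains the upper and lower bounds on the time.

## 2 Preliminaries

**Notation:** The graph $G=(V,E)$ is simple and undirected, with $n\ge2$ vertices and independence number $\alpha$. The neighbors of $u$ form the set $N_u$. We write $\Delta_n$ for the probability simplex on $V$, $\Delta_n^\circ$ for its relative interior, and $x(S)=\sum_{u\in S}x_u$. A type $u$ is *active* in $x$ if $x_u>0$. Logarithms are natural, and $\partial_1$ is the derivative in the first argument. Unless stated otherwise, $\Pr$ refers to a uniformly random starting point in $\Delta_n$.

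### 2.1 Migration dynamics

**Definition 2.1 (Monotone rule).** A monotone rule assigns to each orientation $(u,v)$ of each edge a continuous function $F_{uv}:[0,1]^2\to[-1,1]$ such that:

- **(M1)** $F_{uv}(y,z)=-F_{vu}(z,y)$;
- **(M2)** $F_{uv}(y,z)$ is nondecreasing in $y$;
- **(M3)** $F_{uv}(y,z)>0$ whenever $y>z$.

It follows that $F_{uv}(y,z)<0$ for $y<z$, and by continuity that $F_{uv}(y,y)=0$. We set $F_{uv}=0$ when $uv\notin E$, including when $u=v$.

The flow from $v$ to $u$ is $f_{v\to u}=x_ux_vF_{uv}(x_u,x_v)$. The dynamics is $x^{(t+1)}=g(x^{(t)})$, where
$$g_u(x)=x_u(1+s_u(x)),\qquad s_u(x)=\sum_{v}x_vF_{uv}(x_u,x_v).$$
By (M1), $\sum_ug_u(x)=\sum_ux_u$ on $[0,1]^n$. For $x\in\Delta_n$,
$$1+s_u(x)=\sum_{v\in V}x_v\bigl(1+F_{uv}(x_u,x_v)\bigr)\ge x_u,\tag{1}$$
since every term is nonnegative. Hence $g$ maps each of $\Delta_n$ and $\Delta_n^\circ$ into itself.

The dynamics of [12] is the case $F_{uv}(y,z)=\phi_{uv}(y-z)$. The global model of [10] in discrete time, with switching probability $\gamma\in(0,1]$ and bias $\beta>1$ toward one's own type, is the case
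$$F_{uv}(y,z)=\frac{\gamma}{1+(\beta-1)z}-\frac{\gamma}{1+(\beta-1)y}.\tag{2}$$

### 2.2 Regular rules

**Definition 2.2 (Regular rule).** Let $0<a\le1\le\kappa$. A monotone rule is $(a,\kappa)$-regular if its functions are $C^1$ and every edge has a number $a_{uv}=a_{vu}\in[a,1]$ such that, for both orientations and all $y,z\in[0,1]$:

- **(R1)** $a_{uv}|y-z|\le|F_{uv}(y,z)|\le\kappa a_{uv}|y-z|$;
- **(R2)** $\partial_1F_{uv}(y,z)+(y-z)F_{uv}(y,z)\ge a_{uv}$;
- **(R3)** $F_{uv}(y,z)\le1-a(1-y)$.

By the mean value theorem, all three conditions hold if $a_{uv}\le\partial_1F_{uv}\le\kappa a_{uv}$ everywhere. The main examples are the following.

1. Linear rules $a_{uv}(y-z)$ with $a_{uv}\in(0,1]$ are regular, with $a=\min a_{uv}$ and $\kappa=1$.
2. The rule (2) is regular, with $a=\gamma(\beta-1)/\beta^2$ and $\kappa=\beta^2$.
3. A rule of [12] with $|\phi_{uv}|<1$ and $\phi_{uv}'(0)>0$ is regular, with parameters depending only on the set of functions used. Indeed, $\phi_{uv}(r)/r$, $\phi'_{uv}(r)+r\phi_{uv}(r)$ and $1-\phi_{uv}(r)$ are then positive continuous functions on $[-1,1]$.

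### 2.3 Definitions and basics

Every trajectory has a limit $p$ (Lemma 3.1). Its *convergence time* is
$$\tau_\epsilon=\min\{T:\ \|x^{(t)}-p\|_1\le\epsilon\text{ for all }t\ge T\}.$$

The *logarithmic volume* on $\Delta_n^\circ$ is the measure $d\mu=dx/\prod_ux_u$, where $dx$ is Lebesgue measure in any $n-1$ of the coordinates. The uniform distribution has density $(n-1)!\prod_ux_u\le(n-1)!\,n^{-n}\le1$ with respect to $\mu$. Thus $\Pr[B]\le\mu(B)$ for every Borel set $B\subseteq\Delta_n^\circ$.

Fix a type $v$ and use the coordinates $\xi_u=\log(x_u/x_v)$ for $u\ne v$. The matrix $\partial x_u/\partial\xi_w=x_u(\mathbf 1_{u=w}-x_w)$ has determinant $\prod_{u\in V}x_u$, so $\mu$ is Lebesgue measure in $\xi$. Consequently,
$$\mu\{x:\min_wx_w\ge e^{-L}\}\le(2L)^{n-1},\tag{3}$$
$$\mu\{x:\min_wx_w\ge e^{-L},\ |\log(x_u/x_v)|\le\eta\}\le2\eta(2L)^{n-2}.\tag{4}$$

An *in-tree* is a spanning tree of the complete graph on $V$ with all arcs directed toward some root. Given weights $q(v\to u)$ on ordered pairs of distinct types, the weight of an in-tree is the product of the weights of its arcs. Let $Z(q)$ be the total weight of all in-trees, over all roots.

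**Theorem 2.3 (Matrix-tree theorem [16, 3]).** Let $Q$ have zero column sums and entries $Q_{uv}=-q(v\to u)$ for $u\ne v$. The sum of the principal minors of $Q$ of order $n-1$ equals $Z(q)$.

**Theorem 2.4 (Motzkin–Straus [13]).** Every nonnegative vector $y\in\mathbb R^V$ satisfies
$$\sum_uy_u^2+2\sum_{uv\in E}y_uy_v\ge\frac1\alpha\Bigl(\sum_uy_u\Bigr)^2.$$

## 3 Convergence to independent sets for all monotone rules

We first check that trajectories converge. We then show that $g$ expands logarithmic volume, and deduce that ties between active neighbors have probability zero in the limit.

### 3.1 Point-wise convergence

The next lemma is known for the dynamics of [10] and [12]. The argument is essentially that of [10].

**Lemma 3.1 (Point-wise convergence).** Under a monotone rule, every trajectory converges to a fixed point $p$. Adjacent types that are active in $p$ have equal mass.

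*Proof.* Let $Y_k(x)$ be the sum of the $k$ largest coordinates of $x$. Order the types by decreasing mass in $x$, and let $S_k$ consist of the first $k$. Every edge between $S_k$ and its complement carries nonnegative flow into $S_k$. Hence
$$Y_k(g(x))-Y_k(x)\ge\sum_{u\in S_k,\,v\notin S_k}|f_{v\to u}|.$$
Every edge crosses one of these cuts, and $0\le Y_k\le1$. Summing over $k$ and over time shows that the total absolute flow along the trajectory is at most $n$.

The trajectory therefore has finite length and converges to some $p$. The flows tend to zero, so $p_up_vF_{uv}(p_u,p_v)=0$ on every edge. The claims follow from (M1) and (M3). ∎

### 3.2 Diffeomorphism and volume expansion via Jacobian

For $C^1$ functions $F_{uv}$, define
$$b_{uv}=x_ux_v\,\partial_1F_{uv}(x_u,x_v),\qquad W(x)=\sum_{uv\in E}\min(b_{uv},b_{vu}).$$
These quantities are nonnegative by (M2).

**Lemma 3.2 (Jacobian inequality).** Suppose the $F_{uv}$ are $C^1$, take values in $[-1,1]$, and satisfy (M1) and (M2). Then $g$ is injective on $\Delta_n^\circ$. Its Jacobian determinant, as a map of $\Delta_n^\circ$, is at least
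$$\Bigl(1+\frac{W(x)}2\Bigr)\prod_u\frac{g_u(x)}{x_u}.$$

*Proof.* Fix $x\in\Delta_n^\circ$. Let $H$ be the space of vectors with coordinate sum zero. Put $A_{uv}=F_{uv}(x_u,x_v)$, so that $A$ is skew-symmetric.

*Step 1: the determinant counts trees.* Let $J$ be any matrix with column sums $1$, and set $q(v\to u)=x_u-J_{uv}$. We claim that
$$\det J=\det(J|_H)=Z(q).\tag{5}$$
The first equality holds because $J$ preserves $H$ and acts as the identity on $\mathbb R^n/H$.

For the second, the matrix $Q=J-x\mathbf 1^\top$ agrees with $J$ on $H$ and maps $\mathbb R^n$ into $H$. Its eigenvalues are therefore $0$ and those of $J|_H$. So $\det(J|_H)$ is the sum of the principal minors of $Q$ of order $n-1$, and Theorem 2.3 applies.

Now let $J$ be the $n\times n$ Jacobian of $g$ at $x$. Its column sums are $1$ by conservation of mass. By (M1), $J_{uv}=x_uA_{uv}-b_{vu}$ for $u\neq v$. Its weights are thus
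$$q(v\to u)=q^0(v\to u)+b_{vu},\qquad q^0(v\to u)=x_u(1-A_{uv})\ge0.$$

*Step 2: constant coefficients.* Let $X=\operatorname{diag}(x_u)$ and $J^0=\operatorname{diag}(1+s_u)+XA$. Column $v$ of $J^0$ sums to $1+s_v-s_v=1$, and the weights of $J^0$ are $q^0$. By (5),
$$Z(q^0)=\det X\cdot\det\Bigl(\operatorname{diag}\Bigl(\frac{1+s_u}{x_u}\Bigr)+A\Bigr).$$
Expand the last determinant as a sum of principal minors of $A$, each multiplied by the complementary diagonal entries. Those entries are positive by (1), and the principal minors of a real skew-symmetric matrix are nonnegative. Keeping only the term of the empty minor gives
$$Z(q^0)\ge\prod_u(1+s_u)=\prod_u\frac{g_u(x)}{x_u}.\tag{6}$$

*Step 3: the gain from monotonicity.* Let $Z_{uv}$ be the derivative of $Z$ with respect to the weight of $u\to v$, evaluated at $q^0$. It is the total weight of the in-trees containing $u\to v$, with the factor for that arc omitted. We claim that for $u\ne v$,
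$$Z(q^0)\le2(Z_{uv}+Z_{vu}).\tag{7}$$

An in-tree has no cycle. So either the path from $v$ to the root avoids $u$, or the path from $u$ to the root avoids $v$. In the first case, $u$ has an outgoing arc $u\to w$, and replacing it by $u\to v$ produces an in-tree. The original tree is determined by the new tree and $w$. Hence the trees of the first kind have total weight at most
$$Z_{uv}\sum_{w\ne u}q^0(u\to w)\le Z_{uv}\sum_w2x_w=2Z_{uv}.$$
The second case is symmetric, and (7) follows.

The polynomial $Z$ has nonnegative coefficients, and $q^0,b\ge0$. Therefore
$$Z(q)\ge Z(q^0)+\sum_{uv\in E}(b_{uv}Z_{uv}+b_{vu}Z_{vu})\ge\Bigl(1+\frac{W(x)}2\Bigr)Z(q^0).$$
Together with (5) and (6), this proves the determinant bound.

*Step 4: injectivity.* For $x,x'\in\Delta_n^\circ$ we have $g(x')-g(x)=\bar J(x'-x)$, where $\bar J$ is the average of the Jacobian along the segment from $x$ to $x'$. Applying (5) at the midpoint gives $\det(\bar J|_H)=Z(\bar q)$, where $\bar q\ge0$ is the average of the weights.

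At each point of the segment, either $A_{uv}\le0$ or $A_{vu}\le0$. So every pair of types has positive $\bar q$-weight in at least one direction, and the arcs of positive weight contain a tournament. Every tournament has a directed Hamiltonian path, and such a path is an in-tree. Thus $Z(\bar q)>0$, and $g(x')=g(x)$ forces $x'=x$. ∎

**Lemma 3.3 (Volume expansion).** Consider a monotone rule, a Borel set $B\subseteq\Delta_n^\circ$ and an integer $T\ge0$.

1. If the rule is $C^1$, then
$$\mu(g^T(B))\ge\int_B\ \prod_{t<T}\Bigl(1+\frac{W(g^t(x))}2\Bigr)\,d\mu(x).$$
2. In all cases, $\mu\{x\in\Delta_n^\circ:g^T(x)\in B\}\le\mu(B)$.

*Proof.* Part 1 follows from Lemma 3.2, the chain rule and the change of variables formula. It does not use (M3).

For part 2, replace each $F_{uv}$ by its Bernstein polynomial of degree $k$ in each variable. These polynomials take values in $[-1,1]$, satisfy (M1) and (M2), and converge uniformly to $F_{uv}$. The corresponding maps $g^{[k]}$ converge uniformly to $g$.

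Let $K\subset\Delta_n^\circ$ be compact, and let $O\subseteq\Delta_n^\circ$ be an open set containing $g(K)$. For large $k$ we have $g^{[k]}(K)\subseteq O$, so $\mu(O)\ge\mu(K)$ by part 1. Outer regularity of $\mu$ gives $\mu(g(K))\ge\mu(K)$.

In particular, every compact subset of $g^{-1}(B)$ has volume at most $\mu(B)$. Inner regularity proves the case $T=1$, and induction gives the rest. ∎

### 3.3 Average case analysis

**Theorem 3.4 (Convergence to independent sets).** For every graph and every monotone rule, the starting points whose limit is not supported on an independent set have Lebesgue measure zero in $\Delta_n$. Hence the limit is supported on an independent set with probability one under any absolutely continuous initial distribution.

*Proof.* The boundary of $\Delta_n$ has measure zero. So consider a trajectory in $\Delta_n^\circ$ whose limit $p$ has adjacent active types $u,v$. Let $C$ be their component in the subgraph induced by the active types of $p$. By Lemma 3.1, all types of $C$ have the same limiting mass $c>0$. Let $D$ be the set of types outside $C$ with a neighbor in $C$, so that $p$ vanishes on $D$. Put
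$$m_t=x^{(t)}(D),\qquad \eta_t=\bigl|\log(x_u^{(t)}/x_v^{(t)})\bigr|.$$

We claim that there are $t_0$, $\rho\in(0,1)$ and $K>0$, depending on the trajectory, such that for all $t\ge t_0$ and all $w\in V$,
$$m_{t+1}\le\rho m_t,\qquad\eta_t\le Km_t,\qquad1+s_w(x^{(t)})\ge m_t/2.\tag{8}$$

The first inequality holds by continuity, since $s_w(p)<0$ for every $w\in D$.

For the second, note that eventually every type of $C$ is larger than every type of $D$. From then on the largest type of $C$ loses no mass, so the maximum mass in $C$ is nondecreasing. It tends to $c$, and hence $x_w^{(t)}\le c$ for all $w\in C$. The net flow into $C$ at step $t$ is at most $m_t$. Therefore
$$|x_u^{(t)}-x_v^{(t)}|\le\sum_{w\in C}(c-x_w^{(t)})\le\sum_{r\ge t}m_r\le\frac{m_t}{1-\rho}.$$
Both masses are eventually at least $c/2$, so we may take $K=2/(c(1-\rho))$.

For the third, use (1). If $p_w>0$, then eventually $1+s_w\ge x_w^{(t)}\ge m_t$. If $p_w=0$, then $F_{ww'}(x_w^{(t)},x_{w'}^{(t)})\to0$ for every $w'\in D$. The terms of (1) indexed by $D$ then eventually sum to at least $m_t/2$. This proves (8), also when $D$ is empty.

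For a positive integer $k$, let $t_k$ be the first time $t\ge t_0$ with $\eta_t\le e^{-k}$. The first two inequalities in (8) give $t_k=O(k)$. The last two show that at each step $t_0\le t<t_k$, every coordinate is multiplied by at least $e^{-k}/(2K)$. Hence $\min_wx_w^{(t_k)}\ge e^{-O(k^2)}$. For all large $k$, the trajectory therefore visits the set
$$B_k=\{x:\min_wx_w\ge e^{-k^3},\ |\log(x_u/x_v)|\le e^{-k}\}$$
by time $k^2$.

Let $P_k$ be the set of all starting points in $\Delta_n^\circ$ that visit $B_k$ by time $k^2$. It depends on the edge $uv$ but not on the trajectory. By Lemma 3.3 and (4),
$$\mu(P_k)\le(k^2+1)\cdot2e^{-k}(2k^3)^{n-2}\longrightarrow0.$$
So $\liminf_kP_k$ is a null set. It contains every interior starting point whose limit has both $u$ and $v$ active. A union over the edges finishes the proof. ∎

**Remark 3.5.** Condition (M2) cannot be omitted. Take a triangle with the same function $F$ on all edges. Set $F=1/100$ near $(0.41,0.39)$ and near $(0.41,0.2)$. Near $(0.39,0.2)$ set
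$$F(x_2,x_3)=\frac{x_1-x_2+(2x_1x_2+x_1x_3)/100}{x_2x_3},\qquad x_1=1-x_2-x_3,$$
which is about $0.31$. Patching these pieces with the function $y-z$ and extending antisymmetrically gives a smooth $F$ with values in $[-1,1]$ that satisfies (M1) and (M3).

For every $x\in\Delta_3$ near $(0.41,0.39,0.2)$, we get $g_1(x)=g_2(x)>g_3(x)$. The tie persists by symmetry, so an open set of starting points converges to $(1/2,1/2,0)$.

## 4 Rate of convergence

### 4.1 Bound on the convergence time

In this subsection the rule is $(a,\kappa)$-regular. We aim at the following result.

**Theorem 4.1 (Polynomial time convergence).** For every graph, every $(a,\kappa)$-regular rule, every $\epsilon\in(0,1]$ and every integer $T\ge2$, a uniformly random start satisfies
$$\Pr[\tau_\epsilon>T]\le T^{3n}\exp\left(-\frac{a\epsilon^2T}{192\,\kappa\alpha}\right).$$

Being close to an independent set at one moment does not obviously keep a trajectory close to it, because many small types can merge and overtake a larger one. We therefore begin with a notion of progress that cannot be undone.

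Considering the cases $y\ge z$ and $y\le z$ in (R1) gives $F_{vu}(y,z)\le a_{uv}(\kappa y-z)$. Hence
$$s_v(x)\le\kappa\sum_{u\in N_v}a_{uv}x_ux_v-a\sum_{u\in N_v}x_u^2\le\kappa x_v-a\sum_{u\in N_v}x_u^2.\tag{9}$$
Call $u$ *locked* in $x$ if $x_v\le ax_u^2/\kappa$ for every $v\in N_u$. Let $\ell(x)$ be the total mass of the types that are not locked.

**Lemma 4.2 (Locked types stay locked).** A locked type remains locked, and its mass never decreases. Consequently $\ell(x^{(t)})$ is nonincreasing, and $\|x^{(t)}-p\|_1\le2\ell(x^{(t)})$.

*Proof.* Let $u$ be locked. None of its neighbors is larger than it, so $g_u(x)\ge x_u$. By (9), each neighbor $v$ has $s_v\le\kappa x_v-ax_u^2\le0$, so $g_v(x)\le x_v$. Thus $u$ is locked in $g(x)$.

Finally, $\|x^{(t)}-p\|_1=2\sum_u\max(x_u^{(t)}-p_u,0)$, and locked types contribute nothing to this sum. ∎

Define the *contact* of $x$ by
$$\mathcal E(x)=\sum_{uv\in E}a_{uv}x_ux_v\le\tfrac12.$$

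**Lemma 4.3 (Slow convergence ⇒ large contact).** Let $\epsilon\in(0,1]$, and let $T\ge8\kappa n/(a\epsilon^2)$ be an integer. If $x^{(0)}\in\Delta_n^\circ$ and $\ell(x^{(T)})>\epsilon$, then
$$S:=\sum_{t<T}\mathcal E(x^{(t)})\ge\frac{a\epsilon^2T}{16\kappa\alpha}-n\log T.$$

*Proof.* Put $\theta=T^{-2}$. Say that $v$ has *faded* by time $t$ if $x_v^{(r)}\le\theta$ for some $r\le t$. By (9), a mass of at most $2\theta$ grows in one step by a factor of at most $1+2\kappa\theta$. Since $(1+2\kappa\theta)^T\le e^{2\kappa/T}<2$, induction shows that a faded type keeps mass at most $2\theta$ through time $T$.

Let $U_t$ be the set of types having a neighbor that has not faded by time $t$. If $t\le T$, $u\notin U_t$ and $x_u^{(t)}\ge\epsilon/(2n)$, then $u$ is locked, because
$$\frac{a(x_u^{(t)})^2}{\kappa}\ge\frac{a\epsilon^2}{4\kappa n^2}\ge\frac2{nT}\ge2\theta.$$
So the unlocked types outside $U_t$ have total mass at most $\epsilon/2$. By Lemma 4.2, $\ell(x^{(t)})>\epsilon$ for all $t\le T$. Hence
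$$x^{(t)}(U_t)>\epsilon/2\qquad(t\le T).\tag{10}$$

Next we use the fact that large neighbors make a type fade. Let $\sigma_v$ be the smaller of $T$ and the time at which $v$ fades. If $\sigma_v\ge1$, then
$$\theta<x_v^{(\sigma_v-1)}\le\exp\Bigl(\sum_{t<\sigma_v-1}s_v(x^{(t)})\Bigr).$$
Since $s_v\ge-1$ and $T\ge16$, this gives
$$\sum_{t<\sigma_v}s_v(x^{(t)})\ge-2\log T-1\ge-3\log T.$$
The same bound is trivial when $\sigma_v=0$. By the first inequality in (9),
$$a\sum_{t<\sigma_v}\sum_{u\in N_v}(x_u^{(t)})^2\le3\log T+\kappa\sum_{t<T}\sum_{u\in N_v}a_{uv}x_u^{(t)}x_v^{(t)}.$$
Sum this over $v$. Every pair $(t,u)$ with $t<T$ and $u\in U_t$ appears on the left at least once, so
$$a\sum_{t<T}\sum_{u\in U_t}(x_u^{(t)})^2\le3n\log T+2\kappa S.\tag{11}$$

Apply Theorem 2.4 to the vector that equals $x^{(t)}$ on $U_t$ and is zero elsewhere. With (10), this gives
$$\frac{a\epsilon^2}{4\alpha}\le a\sum_{u\in U_t}(x_u^{(t)})^2+2\mathcal E(x^{(t)}).$$
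Summing over $t<T$ and using (11), we obtain $a\epsilon^2T/(4\alpha)\le3n\log T+4\kappa S$. The lemma follows since $\kappa\ge1$. ∎

**Lemma 4.4 (Slow convergence ⇒ bounded decay).** Under the hypotheses of Lemma 4.3, $x_v^{(T)}\ge T^{-2T}x_v^{(0)}$ for every $v$.

*Proof.* Let $x=x^{(t)}$ with $t<T$, so that $\ell(x)>\epsilon$. Put $\zeta=a\epsilon/(4\kappa)\le1/4$. If some $x_u\ge1-\zeta$, then every other type has mass at most $\zeta\le ax_u^2/\kappa$. Then $u$ is locked and $\ell(x)\le\zeta<\epsilon$, a contradiction.

So all masses are below $1-\zeta$. By (R3) and (M1), $F_{vu}(x_v,x_u)\ge-1+a\zeta$ for all $u,v$. Now (1) gives $1+s_v(x)\ge a\zeta\ge T^{-2}$, since both $a$ and $\zeta$ are at least $1/T$. ∎

*Proof of Theorem 4.1.* We show that for all $\epsilon\in(0,1]$ and $T\ge2$,
$$\Pr[\ell(x^{(T)})>\epsilon]\le T^{3n}e^{-\Lambda},\qquad\Lambda=\frac{a\epsilon^2T}{48\kappa\alpha}.\tag{12}$$
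By Lemma 4.2, $\tau_\epsilon>T$ implies $\ell(x^{(T)})>\epsilon/2$. So the theorem follows from (12) applied with $\epsilon/2$.

If $T<8\kappa n/(a\epsilon^2)$, then $\Lambda<n/6$ and the right side of (12) exceeds $1$. We may therefore assume $T\ge8\kappa n/(a\epsilon^2)\ge16$. Let
$$B=\{x\in\Delta_n^\circ:\ \min_vx_v\ge e^{-T},\ \ell(g^T(x))>\epsilon\}.$$

*The image of $B$ is small.* By Lemma 4.4, all coordinates of a point of $g^T(B)$ are at least $e^{-T-2T\log T}\ge e^{-T^2/2}$. By (3),
$$\mu(g^T(B))\le T^{2n-2}.$$

*The volume of $B$ is expanded.* Let $\Phi(x)=\sum_ux_u^2$. By convexity,
$$\tfrac12\bigl(\Phi(g(x))-\Phi(x)\bigr)\ge\sum_ux_u(g_u(x)-x_u)=\sum_{uv\in E}x_ux_v(x_u-x_v)F_{uv}(x_u,x_v).$$
The last sum is nonnegative. By (R2), applied to both orientations of each edge, it is also at least $\mathcal E(x)-W(x)$. Thus $W_*=\min(W,\mathcal E)$ satisfies
$$W_*(x)\ge\mathcal E(x)-\tfrac12\bigl(\Phi(g(x))-\Phi(x)\bigr).$$
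Since $0\le\Phi\le1$, summing along a trajectory gives $\sum_{t<T}W_*(x^{(t)})\ge S-1/2$.

As $0\le W_*\le1/2$, we have $1+W/2\ge1+W_*/2\ge e^{W_*/3}$. By Lemma 4.3, every trajectory starting in $B$ satisfies
$$\prod_{t<T}\Bigl(1+\frac{W(x^{(t)})}2\Bigr)\ge e^{S/3-1/6}\ge e^{-1/6}\,T^{-n/3}e^{\Lambda}.$$

*Comparison.* Lemma 3.3 now yields
$$\Pr[B]\le\mu(B)\le e^{1/6}\,T^{7n/3-2}e^{-\Lambda}.$$
Each coordinate of a uniform point has density at most $n-1$, so
$$\Pr[\min_vx_v^{(0)}<e^{-T}]\le n^2e^{-T}\le T^2e^{-\Lambda}.$$
These two bounds sum to at most $T^{3n}e^{-\Lambda}$, which proves (12). ∎

**Corollary 4.5 (General starting distributions).** Consider an $(a,\kappa)$-regular rule and $\epsilon\in(0,1]$, and put $R=\kappa\alpha/(a\epsilon^2)$. Suppose $x^{(0)}$ has density at most $M$ with respect to the uniform distribution. Then
$$\mathbb E[\tau_\epsilon]=O\bigl(R\,(n\log(Rn)+\log M)\bigr).$$
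For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\tau_\epsilon=O\bigl(R\,(n\log(Rn)+\log(M/\delta))\bigr).$$
The implied constants are absolute.

*Proof.* Once $T$ exceeds a large constant times $Rn\log(Rn)$, we have $T^{3n}\le e^{T/(384R)}$. The probability that $\tau_\epsilon>T$ is then at most $Me^{-T/(384R)}$. Both claims follow from this tail bound. ∎

The corollary also gives a smoothed bound. Let $z\in\Delta_n$ be arbitrary, and start from $(1-\sigma)z+\sigma y$ with $y$ uniform and $\sigma\in(0,1]$. Then $M=\sigma^{-(n-1)}$, and the expected time is $O(Rn\log(Rn/\sigma))$.

### 4.2 Lower bounds

The next two theorems concern the linear rule $F_{uv}(y,z)=a(y-z)$ with $a\in(0,1]$, which is $(a,1)$-regular. Both use the following consequence of Theorem 3.4. Almost surely, every edge has an endpoint that vanishes in the limit. So for any matching $\mathcal M$ of $G$, almost surely,
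$$\|x^{(t)}-p\|_1\ge2\sum_{uv\in\mathcal M}\min(x_u^{(t)},x_v^{(t)}).\tag{13}$$

**Theorem 4.6 (Lower bound from a uniform start).** For the linear rule on any $d$-regular graph with $d\ge1$,
$$\Pr\left[\tau_{1/200}>\frac{n^2}{32\,a\,d\log^2(8d)}\right]\ge\frac13.$$

*Proof.* Fix a maximal matching. It has at least $(nd/2)/(2d-1)\ge n/4$ edges. Let $h=2\log(8d)/n$. Call a matching edge $uv$ *good* if initially $x_u,x_v\ge1/(8n)$ and every type in $N_u\cup N_v$ has mass at most $h$.

For $y\in[0,1]$ we have $\Pr[x_w>y]=(1-y)^{n-1}$. Hence $\Pr[x_w<1/(8n)]\le1/8$ and $\Pr[x_w>h]\le1/(8d)$. Each matching edge is therefore good with probability at least $1/2$. By Markov's inequality, with probability at least $1/3$ a quarter or more of the matching edges are good. In that event there are at least $n/16$ good edges.

Let $T_0=1/(8adh^2)$, which is the threshold in the statement. The linear rule satisfies
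$$-a\sum_{w'\in N_w}x_{w'}^2\le s_w(x)\le adx_w^2.$$
By the upper bound and induction, a type of initial mass at most $h$ has mass at most $h(1+4adh^2)^t\le2h$ for all $t\le T_0$. By the lower bound and Bernoulli's inequality, each endpoint of a good edge then keeps at least a fraction $1-4adh^2t\ge1/2$ of its initial mass.

At time $\lfloor T_0\rfloor$, (13) shows that the distance to the limit is at least $2\cdot\frac n{16}\cdot\frac1{16n}=\frac1{128}$. Hence $\tau_{1/200}>T_0$. ∎

Fix $a$ and take $\epsilon=1/200$. On every regular graph of bounded positive degree, the expected convergence time lies between $\Omega(n^2)$ and $O(n^2\log n)$. On a disjoint union of $\alpha$ cliques of size $n/\alpha\ge2$, it lies between $\Omega(n\alpha/\log^2(8n/\alpha))$ and $O(n\alpha\log n)$.

**Theorem 4.7 (Lower bound on the tail).** Let $2\le\alpha\le n/2$ and $0<\epsilon\le1/8$. There is a graph with $n$ vertices and independence number $\alpha$ on which the linear rule satisfies, for every integer $T\ge0$,
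$$\Pr[\tau_\epsilon>T]\ge\Bigl(\frac\epsilon n\Bigr)^n\exp\left(-\frac{16a\epsilon^2T}{\alpha}\right).$$

*Proof.* Take $k=\alpha-1$ disjoint edges and a clique on the remaining vertices. Consider the event that each of these $k$ edges $uv$ initially satisfies
$$\frac{3\epsilon}k\le x_u+x_v\le\frac{4\epsilon}k,\qquad|x_u-x_v|\le\frac\epsilon k\,e^{-8a\epsilon^2T/k^2}.$$
On such an edge the sum is conserved. The difference is multiplied at each step by $1+2ax_ux_v\le1+8a\epsilon^2/k^2$. At time $T$ the difference is therefore at most $\epsilon/k$, and both masses are at least $\epsilon/k$. By (13), $\tau_\epsilon>T$ almost surely on this event.

The conditions for one edge define a region of area $(\epsilon/k)^2e^{-8a\epsilon^2T/k^2}$. The $2k$ coordinates have joint density
$$\frac{(n-1)!}{(n-2k-1)!}\,(1-m)^{n-2k-1},$$
where $m$ is their sum. On our event $m\le1/2$, so this density is at least $2^{-n}$. The event thus has probability at least $2^{-n}(\epsilon/k)^{2k}e^{-8a\epsilon^2T/k}$. The claim follows from $\alpha/2\le k\le n/2$. ∎

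Theorem 4.7 makes Corollary 4.5 exact for concentrated starting distributions. Under its hypotheses, suppose $M\ge(n/(a\epsilon))^{2n}$, and let $T=\lfloor\alpha\log M/(32a\epsilon^2)\rfloor$. The event $\tau_\epsilon>T$ has probability at least $1/M$, so conditioning on it gives a density at most $M$. Also $n\log(Rn)\le\log M$. For the linear rule, the worst expected time over graphs with parameters $n,\alpha$ and densities at most $M$ is therefore
$$\Theta\left(\frac{\alpha\log M}{a\epsilon^2}\right).$$

**Remark 4.8.** Some regularity is needed for a finite expected time. Take a single edge with $F(y,z)=(y-z)^3$. The difference $r=x_u-x_v$ starts uniform on $[-1,1]$ and is multiplied at each step by a factor between $1$ and $1+r^2/2$. If initially $|r|\le1/(4\sqrt T)$ with $T\ge1$, then $|r|$ at most doubles in $T$ steps, and the distance to the limit at time $T$ is almost surely at least $1/2$. Hence $\Pr[\tau_{1/4}>T]\ge1/(4\sqrt T)$ and $\mathbb E[\tau_{1/4}]=\infty$.

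## 5 Conclusion

Under any monotone rule, a uniformly random population converges almost surely to an independent set. Under a regular rule with fixed parameters, it does so to any fixed accuracy in $O(n\alpha\log n)$ expected steps. For the linear rule and small enough accuracy, this is optimal in the worst case up to logarithmic factors. Several questions remain.

- **Logarithmic factors:** For the linear rule with $a$ and $\epsilon$ fixed, is the expected time from a uniform start $O(n\alpha)$?
- **Dependence on the accuracy:** The factor $\epsilon^{-2}$ is necessary in the tail and for concentrated starting distributions. Is it also necessary for the median time from a uniform start?
- **Degenerate rules:** The cubic rule can have infinite expected convergence time. Is its median time polynomial in $n$ and $1/\epsilon$ on every graph?
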